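# Verifying Neural ODE through ResNet: Complete Safety Verification with Dimension-Free Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network (ResNet) can stand in for a neural ordinary differential equation (neural ODE) in a safety proof once the error between them is bounded. The resulting test may be inconclusive, and the known ways of making it conclusive have worst-case bounds exponential in the dimension or in the number of neurons. We show that this cost is avoidable for smooth activations. Given a convex input set of Euclidean radius $r$, any convex unsafe set and a tolerance $\varepsilon$, our algorithm either proves safety or finds an input whose output is within $\varepsilon$ of the unsafe set. For bounded spectral norms and a bounded number of layers per block, it solves a number of convex programs that is independent of the dimension, the width and the number of blocks. For one hidden tanh layer and $r\ge1$, this number is $2^{O(r^4/\varepsilon^2)}$. The exponent is optimal: unconditionally for methods based on convex enclosures, and for all algorithms under Gap-ETH. We also determine all Lipschitz activations that admit convex safety certificates of dimension-free size: they are those whose second differences of step $t$ are uniformly $o(t)$. For ReLU, the problem is NP-hard with all parameters fixed.

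**Keywords:** Neural ODE, ResNet, Complete verification, Reachability analysis, Parameterized complexity

## 1 Introduction

A neural ODE [2] and a ResNet [3] built on the same vector field are linked by Euler's method. Sayed, Meyer and Ghazel [1] turned this link into a verification method. They enclose the error between the two models and add it to an enclosure of the outputs of one model, which can prove the other model safe.

Their procedure can answer **Unknown** on a system that is safe by a wide margin. Its error bound also requires a reachable tube of the neural ODE itself. Using many residual blocks makes the error small without such a tube, but leaves a large nonlinear network to verify. Gridding the input set does so at a cost exponential in the dimension. The question is therefore whether a ResNet proxy can give a *conclusive* answer in *high dimension* in polynomial time.

We show that it can, for fixed weight norms, input radius and tolerance. What decides the matter is the regularity of the activation. In [1], continuous differentiability is assumed for convenience. It turns out to be close to the exact condition for tractability. Our contributions are the following.

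- We give a deterministic algorithm, sound and complete up to a tolerance, for ResNets and neural ODEs. Its number of convex programs is independent of the dimension, the width and the number of blocks (Theorem 1 and Corollary 1). It also finds the tightest linear bounds on the error set of [1], to any tolerance (Corollary 2).
- We characterize the activations for which safety with a margin can always be certified by a dimension-free number of convex enclosures (Theorem 3).
- We prove that the exponent $r^4/\varepsilon^2$ obtained for one hidden tanh layer is optimal, and that ReLU makes the problem NP-hard (Theorems 4 and 5).
- For activations with a Lipschitz derivative, we approximate the entire reachable set by polynomially many convex sets. The degree of the polynomial has the optimal order $\varepsilon^{-2}$ (Theorems 2 and 4).

*Related work.* The error between the two models is studied in [1,4], and reachability tools for neural ODEs include [5]. Completeness up to a tolerance comes from [6], and a recent branch-and-bound verifier for smooth networks is [7]. To our knowledge, no earlier complete method has a dimension-free bound on its branching. Exact verification of ReLU networks is coNP-hard [8,9], and hard for parameterized complexity with the input dimension as parameter [10]. Hardness results for discretized piecewise-affine neural ODEs appear in [11].

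The closest phenomenon we know is in learning theory. Vardi, Shamir and Srebro [12] proved that spectral norms give width-independent sample complexity for certain analytic activations, but not for ReLU. Width-independent compression is studied in [13]. Our specifications may involve the whole state, and we do not compress the model. In fact, its reachable set has no convex decomposition of dimension-free size (Theorem 4).

Several ideas in the proofs have precedents. The diagonal structure of the second derivative of a layer is exploited in [14]. Linearizing each coordinate at its own scale recalls the construction of Kalton and Peck [15]. The depth of our search is bounded by an energy increment, as in weak regularity [16]. Section 3.5 adapts a perceptron covering argument of Zhang [17].

*Organization of the paper.* Section 2 introduces the models and problems. Section 3 develops the algorithm and the upper bounds. Section 4 examines a family of systems on which these bounds are attained, and Section 5 concludes.

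## 2 Preliminaries

### 2.1 Neural ODE and ResNet models

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. A vector field on $\mathbb R^n$ with $d$ hidden layers is given by
$$
y_0=x,\qquad y_j=\sigma_j(W_{j-1}y_{j-1}+b_{j-1})\quad(1\le j\le d),\qquad f(x)=Ax+W_dy_d+b_d. \tag{1}
$$
The activations $\sigma_j$ are $1$-Lipschitz and act coordinatewise. We assume
$$
\|W_j\|\le1\quad(j<d),\qquad \|A\|+\|W_d\|\le L,\qquad L\ge1 .
$$
Thus $f$ is $L$-Lipschitz. Widths and biases are unrestricted. Other weight norms are brought to this form by replacing each activation $\sigma(z)$ with a suitable $\sigma(\alpha z)/\alpha$.

The neural ODE is $\dot x=f(x)$, $x(0)=u$, with output $\Phi(1,u)=x(1)$. A ResNet with $N$ blocks is
$$
x_0=u,\qquad x_{k+1}=x_k+hf_k(x_k),\qquad h=1/N, \tag{2}
$$
with output $\Psi(u)=x_N$. The fields $f_k$ have the form (1) and may be unrelated to each other. Let $G\ge1$ bound the Lipschitz constant of every composition of consecutive blocks. The value $G=e^L$ is always valid.

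For any sequence $\xi=(\xi_0,\dots,\xi_N)$, define its *defect* by
$$
D_k(\xi)=\xi_{k+1}-\xi_k-hf_k(\xi_k),\qquad \operatorname{def}(\xi)=\sum_{k<N}\|D_k(\xi)\| .
$$
Let $\Psi_k$ be the composition of blocks $k,\dots,N-1$, with $\Psi_N$ the identity. Then $\|\Psi_{k+1}(\xi_{k+1})-\Psi_k(\xi_k)\|\le G\|D_k(\xi)\|$, and summing gives
$$
\|\xi_N-\Psi(\xi_0)\|\le G\operatorname{def}(\xi). \tag{3}
$$

The following standard estimate links the two models.

**Proposition 1.** *Let $\mu\in[0,L]$ satisfy $\langle f(x)-f(x'),x-x'\rangle\le\mu\|x-x'\|^2$ for all $x,x'$. Take $f_k=f$ and $N\ge L^2$. Then $G=2e^\mu$ is valid, and*
$$
\|\Phi(1,u)-\Psi(u)\|\le \frac{G^2L\|f(u)\|}{4N}.
$$

*Proof.* The squared Lipschitz constant of a block is at most $1+2h\mu+h^2L^2$. Hence compositions have Lipschitz constant at most $e^{\mu+1/2}\le2e^\mu$. Comparing a solution with its time shifts gives $\|\dot x(t)\|\le e^\mu\|f(u)\|$ on $[0,1]$. For $\xi_k=x(kh)$, we obtain
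$$
\|D_k(\xi)\|\le\int_0^h\|f(x(kh+t))-f(x(kh))\|\,dt\le \tfrac12h^2Le^\mu\|f(u)\|.
$$
Now apply (3). ∎

### 2.2 Smooth activations

For an activation $\sigma$, put
$$
\omega(t)=\sup\{|\sigma(z+\theta)+\sigma(z-\theta)-2\sigma(z)| : z\in\mathbb R,\ |\theta|\le t\}.
$$
Following Zygmund [18], we call $\sigma$ *smooth* if $\omega(t)=o(t)$ as $t\to0$. Equivalently, for each $\eta>0$ there is $\kappa(\eta)>0$ such that
$$
\omega(t)\le\eta t\qquad\text{for }0<t\le\eta/\kappa(\eta). \tag{4}
$$

Every activation with a uniformly continuous derivative is smooth. If $\sigma'$ is $\kappa$-Lipschitz, then $\omega(t)\le\kappa t^2$, so (4) holds with the constant function $\kappa(\eta)=\kappa$. Up to normalization, this covers tanh, sigmoid, softplus, GELU, SiLU and ELU. ReLU is not smooth.

Throughout Section 3, all activations satisfy (4) with a common, given function $\kappa(\cdot)$.

### 2.3 Problem definition

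Let $\mathcal X_{in}$ be a nonempty compact convex set contained in the ball of radius $r$ about a point $u_0$. Let $\mathcal R$ be the set of outputs of the model on $\mathcal X_{in}$. Let $\mathcal X_u\subseteq\mathbb R^n$ be a closed convex unsafe set. A polyhedral safe set, such as the box used in [1], is handled by taking one unsafe half-space for each facet.

**Problem 1 (Complete Verification).** Given $\varepsilon>0$, either return **Safe**, which is allowed only if $\mathcal R\cap\mathcal X_u=\emptyset$, or return an input $u\in\mathcal X_{in}$ whose output is within distance $\varepsilon$ of $\mathcal X_u$.

In particular, the answer must be **Safe** whenever the *margin* $\operatorname{dist}(\mathcal R,\mathcal X_u)$ exceeds $\varepsilon$.

A *convex certificate* is a family of convex sets that together cover $\mathcal R$ and are each disjoint from $\mathcal X_u$. Its *size* is the number of sets. Any verifier that splits the problem into cases and encloses the outputs of each case in a convex set produces such a certificate.

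Our second problem asks for an enclosure that serves all specifications at once.

**Problem 2 (Tight Reachability).** Given $\varepsilon>0$, cover $\mathcal R$ by convex sets all of whose points are within distance $\varepsilon$ of $\mathcal R$.

## 3 Proposed approach

We search among all sequences that start in $\mathcal X_{in}$ and end in $\mathcal X_u$, whether or not they satisfy (2). These form a convex set. A sequence with small defect solves Problem 1, by (3). A sequence with large defect will be separated from all true trajectories by a bounded number of half-spaces.

We fix
$$
\rho=2LGr,\qquad R=3\rho,\qquad \delta=\varepsilon/G .
$$

### 3.1 Sensitivity of one block

We begin with one neuron, linearized at a prescribed scale $t$.

**Lemma 1.** *Let $0<t\le\eta/\kappa(\eta)$ and $m=(\sigma(z+t)-\sigma(z-t))/(2t)$. Then $|m|\le1$, and for every $v\in\mathbb R$,*
$$
|\sigma(z+v)-\sigma(z)-mv|\le\eta\,(2t+v^2/t).
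$$

*Proof.* The bound on $m$ is the Lipschitz condition. Consider the average
$$
S(z)=t^{-2}\int_0^t(t-\theta)\,[\sigma(z+\theta)+\sigma(z-\theta)]\,d\theta .
$$
It satisfies $|S-\sigma|\le\omega(t)/2\le\eta t/2$. Moreover, $S''(z)=t^{-2}[\sigma(z+t)+\sigma(z-t)-2\sigma(z)]$, so $|S''|\le\eta/t$.

The quotient $(S(z+t)-S(z-t))/(2t)$ is therefore within $\eta/2$ of both $m$ and $S'(z)$. Taylor's formula for $S$ gives
$$
|\sigma(z+v)-\sigma(z)-mv|\le\eta t+\eta|v|+\eta v^2/(2t).
$$
Conclude with $|v|\le t/2+v^2/(2t)$. ∎

Next consider a layer, observed along a unit vector $w$. We linearize each neuron at a scale proportional to its weight in $w$. Write $\kappa=\kappa(\eta)$ and $a=\kappa R$. For $w_i\ne0$, apply Lemma 1 at $z_i$ with
$$
t_i=\min\{R|w_i|,\ \eta/\kappa\},
$$
and call the slope $m_i$. For $w_i=0$, set $m_i=0$. Since $1/t_i\le 1/(R|w_i|)+\kappa/\eta$, we have
$$
|w_i|\,|\sigma(z_i+v_i)-\sigma(z_i)-m_iv_i|\le2\eta Rw_i^2+\eta v_i^2/R+\kappa|w_i|v_i^2 .
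$$
For $\|v\|\le R$, summing over $i$ and using Cauchy–Schwarz twice gives
$$
\begin{aligned}
|w^\top(\sigma(z+v)-\sigma(z))|
&\le|(m\circ w)^\top v|+a\|w\circ v\|+3\eta R\\
&\le\|H_wv\|+3\eta R,
\end{aligned}
\qquad
H_w=\sqrt{1+a}\begin{pmatrix}(m\circ w)^\top\\ \sqrt a\,\operatorname{diag}(w)\end{pmatrix}.
$$
The point is that $\|H_w\|_F\le1+a$, whatever the width.

Now let $H$ be any matrix, with rows $c_lw_l^\top$, where $c_l\ge0$ and $\|w_l\|=1$. Stack the matrices $c_lH_{w_l}$ into a matrix $H'$. By the triangle inequality, for $\|v\|\le R$,
$$
\|H(\sigma(z+v)-\sigma(z))\|\le\|H'v\|+3\eta R\|H\|_F,\qquad \|H'\|_F\le(1+\kappa(\eta) R)\|H\|_F. \tag{5}
$$
Replacing $H'$ by $(H'^\top H')^{1/2}$ preserves (5) and keeps the matrix square.

To pass through all layers, set $\gamma_d=1$ and define, for $j=d,\dots,1$,
$$
\eta_j=\frac{\delta}{6dLR\gamma_j},\qquad \gamma_{j-1}=(1+\kappa(\eta_j)R)\,\gamma_j. \tag{6}
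$$
Put $\gamma=\gamma_0$. When $\kappa$ is constant, $\gamma=(1+6\kappa LGr)^d$.

**Lemma 2.** *For every field (1), point $x$ and unit vector $w$, one can construct a matrix $H$ with $\|H\|_F^2\le2L^2\gamma^2$ such that*
$$
|w^\top(f(x+v)-f(x))|\le\|Hv\|+\delta/2\qquad\text{whenever }\|v\|\le R .
$$

*Proof.* Let $v_j=y_j(x+v)-y_j(x)$. These vectors, and the corresponding changes in the preactivations, have norm at most $R$.

Start from $H^{(d)}=w^\top W_d$. Apply (5) to layer $j$ with parameter $\eta_j$, at the preactivations produced by $x$, and put $H^{(j-1)}=(H^{(j)})'W_{j-1}$. Inductively,
$$
\|H^{(j)}\|_F\le\|W_d\|\gamma_j,\qquad \|H^{(j)}v_j\|\le\|H^{(j-1)}v_{j-1}\|+\delta/(2d).
$$
The quantity to be bounded is thus at most $|w^\top Av|+\|H^{(0)}v\|+\delta/2$. Take for $H$ the stack of $\sqrt2\,w^\top A$ and $\sqrt2\,H^{(0)}$. ∎

### 3.2 Excluding a spurious trajectory

Give the space of sequences the Hilbert norm
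$$
\|\xi\|_*^2=\|\xi_0\|^2+N\sum_{k<N}\|\xi_{k+1}-\xi_k\|^2 .
$$
This is the Euclidean norm in the coordinates $\xi_0$ and $\sqrt N(\xi_{k+1}-\xi_k)$. Two facts follow.

- **(F1)** The functional $\xi\mapsto c^\top\xi_k$ has squared norm $(1+k/N)\|c\|^2\le2\|c\|^2$. In particular, $\|\xi_k\|\le\sqrt2\|\xi\|_*$.
- **(F2)** For unit vectors $w_k$, the functional $\xi\mapsto\sum_kw_k^\top(\xi_{k+1}-\xi_k)$ has norm $1$.

Let $\bar x$ be the solution of (2) starting at $u_0$, and let $\mathcal B=\{\xi:\|\xi-\bar x\|_*\le\rho\}$. A *trajectory* will mean a solution $x$ of (2) with $x_0\in\mathcal X_{in}$. Every trajectory satisfies $\|x_k-\bar x_k\|\le Gr$. Hence $\|x-\bar x\|_*^2\le r^2+L^2G^2r^2$, and $x\in\mathcal B$.

Define
$$
\tau=\frac{\delta}{13L\gamma},\qquad s=\left\lfloor\frac{\rho^2}{\tau^2}\right\rfloor=\left\lfloor\Big(\frac{26L^2G^2\gamma\,r}{\varepsilon}\Big)^2\right\rfloor. \tag{7}
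$$

**Lemma 3.** *Let $\xi\in\mathcal B$ satisfy $\operatorname{def}(\xi)>\delta$. One can construct sets $\mathcal G_q(\xi)$, $q=1,2,\dots$, each consisting of at most $5^q$ sequences $g$ with $\|g\|_*^2=q$, such that every trajectory $x$ satisfies*
$$
\langle g,x-\xi\rangle_*\ge\tau q\qquad\text{for some }q\ge1\text{ and some }g\in\mathcal G_q(\xi). \tag{8}
$$

*Proof.* Choose unit vectors $w_k$ with $w_k^\top D_k(\xi)=\|D_k(\xi)\|$. Let $H_k$ be given by Lemma 2 for $f_k$, $\xi_k$ and $w_k$. Define the quadratic form
$$
Q(\Delta)=\Big(\sum_{k<N}w_k^\top(\Delta_{k+1}-\Delta_k)\Big)^2+h\sum_{k<N}\|H_k\Delta_k\|^2 .
$$
By (F1) and (F2), its trace with respect to $\|\cdot\|_*$ satisfies
$$
\operatorname{tr}Q\le1+2h\sum_k\|H_k\|_F^2\le5L^2\gamma^2 .
$$

Let $e_1,\dots,e_M$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_M\ge0$, and put $\lambda_{M+1}=0$. Let $\mathcal G_q(\xi)$ consist of the integer combinations of $e_1,\dots,e_{\min(q,M)}$ that have squared norm $q$. Then
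$$
|\mathcal G_q(\xi)|\le2^q\Big(\sum_{z\in\mathbb Z}2^{-z^2}\Big)^q\le5^q .
$$

Now let $x$ be a trajectory and $\Delta=x-\xi$. By (F1), $\|\Delta_k\|\le2\sqrt2\rho\le R$. Since $D_k(x)=0$, Lemma 2 gives
$$
\delta<\sum_kw_k^\top(D_k(\xi)-D_k(x))\le\Big|\sum_kw_k^\top(\Delta_{k+1}-\Delta_k)\Big|+h\sum_k\|H_k\Delta_k\|+\frac\delta2 .
$$
By Cauchy–Schwarz, $Q(\Delta)>\delta^2/8$.

Put $c_i=\langle e_i,\Delta\rangle_*/\tau$. If we had $\sum_{i\le j}c_i^2\le4j$ for every $j$, summation by parts would give
$$
Q(\Delta)=\tau^2\sum_j(\lambda_j-\lambda_{j+1})\sum_{i\le j}c_i^2\le4\tau^2\operatorname{tr}Q\le\frac{20}{169}\delta^2<\frac{\delta^2}8 .
$$
So $\sum_{i\le j}c_i^2>4j$ for some $j$.

Round $c_1,\dots,c_j$ toward zero to integers $\iota_1,\dots,\iota_j$. Set $g=\sum_{i\le j}\iota_ie_i$ and $q=\|g\|_*^2$. The rounding moves the vector by at most $\sqrt j$, so $q>j$ and $g\in\mathcal G_q(\xi)$. Finally, $\iota_ic_i\ge\iota_i^2$ for each $i$, which proves (8). ∎

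A half-space of level $q$ in (8) lies at squared distance $q\tau^2$ from $\xi$. Thus a choice among $5^q$ alternatives is paid for by $q$ units of progress.

### 3.3 Verification algorithm

To make this progress accumulate, we always test the candidate nearest to $\bar x$. The candidates form the compact convex set
$$
\mathcal C=\{\xi\in\mathcal B:\ \xi_0\in\mathcal X_{in},\ \xi_N\in\mathcal X_u\}.
$$

> **Algorithm 1: Complete safety verification of a ResNet**
>
> **Input:** a ResNet, the sets $\mathcal X_{in}$ and $\mathcal X_u$, and $\varepsilon>0$.
> **Output:** **Safe**, or an input in $\mathcal X_{in}$.
>
> Call Search$(K,s)$ with $K$ the whole sequence space. If this call returns, output **Safe**.
>
> Search$(K,b)$:
> 1. If $K\cap\mathcal C=\emptyset$, return.
> 2. Compute the point $\xi$ of $K\cap\mathcal C$ nearest to $\bar x$ in the norm $\|\cdot\|_*$.
> 3. If $\operatorname{def}(\xi)\le\delta$, stop the whole algorithm and output $\xi_0$.
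> 4. For $q=1,\dots,b$ and $g\in\mathcal G_q(\xi)$, call Search$(K_g,b-q)$, where
> $$K_g=K\cap\{\zeta:\langle g,\zeta-\xi\rangle_*\ge\tau q\}.$$

Lines 1 and 2 together form one convex program.

**Theorem 1 (Dimension-free verification).** *For smooth activations, Algorithm 1 solves Problem 1 for the ResNet with at most $11^s$ convex programs. The integer $s$ in (7) is independent of the dimension, the widths, the biases and $N$. If the activations have $\kappa$-Lipschitz derivatives, then*
$$
s\le676\,L^4G^4\,(1+6\kappa LGr)^{2d}\,\frac{r^2}{\varepsilon^2}.
$$
*Whenever the answer is **Safe**, there is a convex certificate of size at most $2^{13s+10}$.*

*Proof.* **Number of calls.** Let $n_b$ be the largest number of calls generated by a call with budget $b$, including itself. Then $n_0=1$ and $n_b\le1+\sum_{q=1}^b5^qn_{b-q}$. By induction, $n_b\le1+\frac56\,11^b\le11^b$ for $b\ge1$.

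**An invariant.** We claim that at every call,
$$
\|\zeta-\bar x\|_*^2\ge(s-b)\tau^2\qquad\text{for all }\zeta\in K\cap\mathcal C .
$$
This holds at the root. Suppose that it holds at a call reaching line 4. Let $q\ge1$, $g\in\mathcal G_q(\xi)$ and $\zeta\in K_g\cap\mathcal C$. Since $\xi$ is the projection of $\bar x$ on a convex set containing $\zeta$,
$$
\|\zeta-\bar x\|_*^2\ge\|\xi-\bar x\|_*^2+\|\zeta-\xi\|_*^2\ge(s-b+q)\tau^2 .
$$
This proves the claim for the children. As $(s+1)\tau^2>\rho^2$, it also shows that
$$
K_g\cap\mathcal C=\emptyset\qquad\text{whenever }q>b. \tag{9}
$$

**Correctness.** An input returned at line 3 is valid, because (3) gives $\|\Psi(\xi_0)-\xi_N\|\le\varepsilon$ and $\xi_N\in\mathcal X_u$.

Suppose now that the answer is **Safe**. Call the following sets *terminal*:

- the set $K$ of each call that returns at line 1;
- the sets $K_g$ with $b<q\le4s+3$, for each call that reaches line 4.

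Every terminal set is disjoint from $\mathcal C$, by line 1 or by (9). There are at most $11^s5^{4s+4}\le2^{13s+10}$ of them.

Every trajectory $x$ lies in a terminal set. Indeed, suppose that $x\in K$ at a call reaching line 4. Lemma 3 places $x$ in some $K_g$. Inequality (8) implies $\tau q\le2\rho\sqrt q$, so $q\le4s+3$. Hence $K_g$ is either terminal or the set of a call with a smaller budget. Starting at the root, this descent must end in a terminal set.

For each terminal set $T$, the set
$$
\{\zeta_N:\ \zeta\in T\cap\mathcal B,\ \zeta_0\in\mathcal X_{in}\}
$$
is convex and disjoint from $\mathcal X_u$. These sets cover $\mathcal R$. They form the required certificate, and the ResNet is safe. ∎

*Remark 1.* Apart from its convex program, each call needs polynomially many activation evaluations and linear algebra operations. For rational polyhedra $\mathcal X_{in}$ and $\mathcal X_u$, the program is a convex quadratic program, since the constraint $\xi\in\mathcal B$ only bounds the optimal value. Such programs are solvable in polynomial time [19].

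We have used exact arithmetic for readability. All estimates take place in the bounded set $\mathcal B$ and tolerate inverse-polynomial rounding errors, at the price of a constant factor in $s$. For polynomial-time computable activations, the running time is therefore $2^{O(s)}$ times a polynomial in the input size.

*Remark 2.* A feedforward network with $N$ layers of spectral norm at most $1$, padded to equal width, has the form (2). Take $f_k=N(\text{layer}_k-\mathrm{id})$, so that $d=1$, $L=2N$ and $G=1$. For activations with Lipschitz derivatives, $s$ is then polynomial in the depth.

### 3.4 Verification proxy

Since $s$ does not depend on $N$, the proxy can be made as accurate as needed without increasing the bound on the branching. Let $E=[-\varepsilon/n,\varepsilon/n]^n$, which lies in the ball of radius $\varepsilon$. With $G=2e^\mu$, choose
$$
N\ge\max\Big\{L^2,\ \frac{nG^2L(\|f(u_0)\|+Lr)}{4\varepsilon}\Big\}.
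$$
Proposition 1 gives $\Phi(1,u)-\Psi(u)\in E$ on $\mathcal X_{in}$. Run Algorithm 1 on this ResNet with the unsafe set $\mathcal X_u+E$.

If the answer is **Safe**, adding $E$ to each set of the certificate gives a certificate for the neural ODE and $\mathcal X_u$, because $E=-E$. If an input $u$ is returned, then $\operatorname{dist}(\Phi(1,u),\mathcal X_u)\le3\varepsilon$. We have obtained the following.

**Corollary 1.** *For a neural ODE with smooth activations, Problem 1 with tolerance $3\varepsilon$ is solved with at most $11^s$ convex programs, where $G=2e^\mu$ in (7). A margin larger than $3\varepsilon$ implies a convex certificate of size at most $2^{13s+10}$.*

No reachable tube is required. For nonexpansive dynamics ($\mu=0$), fixed $d$ and constant $\kappa$, the exponent $s$ is polynomial in $L$.

The error-bounding problem of [1] is a special case.

**Corollary 2.** *For smooth activations and any unit vector $c$, the number*
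$$
\max_{u\in\mathcal X_{in}}c^\top\big(\Phi(1,u)-u-f(u)\big)
$$
*can be located in an interval of length $6\varepsilon$, with a number of convex programs independent of the dimension and the widths.*

*Proof.* The system $(\dot x,\dot v,\dot y)=(f(x),0,f(v))$ has the form (1) with the same $L$ and $d$. Started at $(u,u,u)$, it ends with $x-y=\Phi(1,u)-u-f(u)$. Its input set has radius $\sqrt3r$.

Apply Corollary 1 with $\mu=L$ and the unsafe set $c^\top(x-y)\ge\theta$. The answer shows either that the maximum is below $\theta$, or that it is at least $\theta-3\sqrt2\varepsilon$. The maximum is within $(e^L+1+L)r$ of the value at $u_0$. It therefore suffices to scan a bounded number of thresholds $\theta$, spaced by $\varepsilon$. ∎

### 3.5 Enclosing the whole reachable set

We turn to Problem 2, assuming that the activations have $\kappa$-Lipschitz derivatives. Put $\theta=\varepsilon/(2d\kappa LG\rho)$.

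Let $z_j(x)$ be the preactivation vector of layer $j$ of a field $f$. Suppose that all coordinates of all the vectors $p_j=z_j'(x)v$ lie in $[-\theta,\theta]$. We claim that
$$
\|f(x+v)-f(x)-f'(x)v\|\le\tfrac12d\kappa L\theta\|v\|. \tag{10}
$$
To see this, write $z_j(x+v)=z_j(x)+p_j+o_j$, where $o_1=0$. Since $\|p_j\|\le\|v\|$, the output of layer $j$ differs from its linearization by at most
$$
\|o_j\|+\tfrac\kappa2\|p_j\circ p_j\|\le\|o_j\|+\tfrac\kappa2\theta\|v\| .
$$
For $j<d$, this also bounds $\|o_{j+1}\|$. Induction and multiplication by $W_d$ give (10).

**Theorem 2 (Tight reachability).** *For a ResNet with $P$ neurons in total, whose activations have $\kappa$-Lipschitz derivatives, Problem 2 has an explicit solution with at most $(2P+1)^{s'}$ convex sets, where*
$$
s'=\lfloor2\rho^2/\theta^2\rfloor\le128\,d^2\kappa^2L^6G^6\,r^4/\varepsilon^2 .
$$

*Proof.* For a sequence $\xi$ and a neuron $\alpha$ of block $k$, with preactivation $z_\alpha$, define $g_\alpha(\xi)$ by
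$$
\langle g_\alpha(\xi),\zeta\rangle_*=\nabla z_\alpha(\xi_k)^\top\zeta_k .
$$
By (F1), $\|g_\alpha(\xi)\|_*^2\le2$. Let $\Xi$ be the set of sequences obtained from $\bar x$ by at most $s'$ moves of the form $\xi\mapsto\xi\pm\frac\theta2g_\alpha(\xi)$. Then $|\Xi|\le(2P+1)^{s'}$.

For $\xi\in\Xi$, let $K_\xi$ be the convex set of sequences $\zeta$ satisfying
$$
\zeta_0\in\mathcal X_{in},\qquad\|\zeta-\xi\|_*\le\rho,\qquad|\langle g_\alpha(\xi),\zeta-\xi\rangle_*|\le\theta\quad\text{for all }\alpha, \tag{11}
$$
$$
\big\|\zeta_{k+1}-\zeta_k-h\,[f_k(\xi_k)+f_k'(\xi_k)(\zeta_k-\xi_k)]\big\|\le\frac{h\varepsilon}{2G}\quad\text{for all }k<N. \tag{12}
$$
Under (11), inequality (10) shows that the square bracket differs from $f_k(\zeta_k)$ by at most $d\kappa L\theta\rho=\varepsilon/(2G)$. This has two consequences. A trajectory satisfying (11) also satisfies (12). Every $\zeta\in K_\xi$ has defect at most $\varepsilon/G$, so $\operatorname{dist}(\zeta_N,\mathcal R)\le\varepsilon$ by (3).

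It remains to show that each trajectory $x$ satisfies (11) for some $\xi\in\Xi$. Start from $\xi=\bar x$. While $|\langle g_\alpha(\xi),x-\xi\rangle_*|>\theta$ for some $\alpha$, make the move with the sign of this inner product. Each move decreases $\|x-\xi\|_*^2$ by at least $\theta^2-\theta^2/2$. The initial value is at most $\rho^2$, so the process stops within $s'$ moves, and (11) then holds.

The sets $\{\zeta_N:\zeta\in K_\xi\}$ therefore solve Problem 2. ∎

Adding $E$ to each set transfers this result to the neural ODE, with tolerance $3\varepsilon$.

## 4 Illustration on worst-case systems

### 4.1 System description

All our lower bounds use the system
$$
\dot v=0,\qquad\dot y=F(v),\qquad y(0)=0, \tag{13}
$$
where $F$ has one hidden layer and both of its weight matrices have norm at most $1$. Thus $L=d=1$. In this section, $n$ denotes the dimension of $v$, and input sets are described by their $v$-component.

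The neural ODE and all its ResNets have the same output $(v,F(v))$, so the bounds apply to both models. Since $F$ is $1$-Lipschitz,
$$
\operatorname{dist}((v,y),\mathcal R)\ge\|y-F(v)\|/\sqrt2. \tag{14}
$$

For a bias $b$, define
$$
\varphi(z)=\sigma(b+z/2)+\sigma(b-z/2)-2\sigma(b),\qquad F_0(v)=\frac1{\sqrt{2n}}\sum_{i=1}^n\varphi(v_i).
$$
The function $\varphi$ is even and vanishes at $0$. The network $F_0$ meets the norm constraints. For tanh we take $b=-1$ and use $\tanh''\ge1/4$ on $[-3/2,-1/2]$.

### 4.2 Size of certificates

**Theorem 3 (Characterization).** *For a $1$-Lipschitz activation $\sigma$, the following are equivalent.*

1. *$\sigma$ is smooth.*
2. *For all $L,d,r,\varepsilon$, there is a number $k$ such that every neural ODE verification instance with activation $\sigma$, these parameters and margin larger than $\varepsilon$ has a convex certificate of size at most $k$.*

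*If $\sigma$ is not smooth, size $2^{\Omega(n)}$ is necessary for infinitely many $n$, with $L=d=r=1$ and a fixed margin.*

*Proof.* Corollary 1, with $\mu=L$, shows that 1 implies 2.

Suppose that $\sigma$ is not smooth. There is $c>0$ such that, for arbitrarily small $t\in(0,1]$, some bias $b$ gives $|\varphi(t)|\ge ct$. Take $F=F_0$, $n=\lfloor t^{-2}\rfloor$ and the input box $[-t,t]^n$, which has radius at most $1$. At all vertices of the box, $F_0$ has the same value $y^*$, and
$$
|y^*|=\sqrt{n/2}\,|\varphi(t)|\ge c/2 .
$$
Let $\mathcal X_u$ be the ball of radius $c/8$ about $(0,y^*)$. By (14), the margin is at least $c/(2\sqrt2)-c/8>c/5$.

A convex set disjoint from this ball lies in a half-space
$$
p^\top v+p_0(y-y^*)\ge c/8
$$
with unit normal $(p,p_0)$. It can contain the output of a vertex $v$ only if $p^\top v\ge c/8$. By Hoeffding's inequality, the fraction of such vertices is at most $\exp(-c^2/(128t^2))$. Every certificate therefore has size at least $\exp(c^2n/128)$. ∎

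For tanh with $L=d=1$ and $r\ge1$, the exponents in Theorems 1 and 2 are $O(r^4/\varepsilon^2)$. We now show that the first is optimal in $r$ and $\varepsilon$, and the second in $\varepsilon$.

**Theorem 4 (Unconditional optimality).** *Let $\sigma=\tanh$ and $L=d=1$.*

*(a) For $r\ge1$ and $\varepsilon\le r/400$, there is an instance with margin larger than $\varepsilon$ all of whose convex certificates have size $2^{\Omega(r^4/\varepsilon^2)}$.*

*(b) Let $q\ge4$ be an integer dividing $n$, and let $r=1$ and $\varepsilon=1/(50\sqrt q)$. There is a system of dimension $2n$ for which Problem 2 needs at least $(n/(4q))^{q/2}$ convex sets.*

*Proof.* (a) Let $n=\lfloor(r^2/(200\varepsilon))^2\rfloor$ and $t=r/\sqrt n\le1$. The function $\varphi$ is convex on $[-t,t]$, and $\varphi(t)\ge t^2/16$. Take $F=F_0$, the input box $[-t,t]^n$, and the closed convex set
$$
\mathcal X_u=\{(v,y):\ v\in[-t,t]^n,\ y\ge F_0(v)+2\varepsilon\}.
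$$
The margin exceeds $\varepsilon$ by (14).

If two vertices differ in at least $n/4$ coordinates, the midpoint $(v,y)$ of their outputs satisfies
$$
y-F_0(v)\ge\frac n4\cdot\frac{t^2}{16\sqrt{2n}}\ge\frac{r^2}{100\sqrt n}\ge2\varepsilon ,
$$
so it is unsafe. The vertices covered by one set of a certificate thus lie in a Hamming ball of radius $n/4$. Such a ball contains at most a fraction $e^{-n/8}$ of all vertices. Hence the size is at least $e^{n/8}$.

(b) Take $F(v)_i=\tanh(v_i-1)-\tanh(-1)$, with the unit ball as input set, and put $t=q^{-1/2}$. Split the coordinates into $q$ equal groups. Consider the inputs with one entry $t$ in each group and zeros elsewhere.

There are $(n/q)^q$ such inputs. Each differs in fewer than $q/2$ groups from at most $2^q(n/q)^{q/2}$ of them. Greedy selection therefore gives at least $(n/(4q))^{q/2}$ inputs that differ pairwise in at least $q/2$ groups, hence in at least $q$ coordinates.

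Let $(v,y)$ be the midpoint of the outputs of two selected inputs. In each coordinate where they differ, $y_i-F(v)_i\ge t^2/32$. By (14), the midpoint is at distance at least $1/(32\sqrt{2q})>\varepsilon$ from $\mathcal R$. No set in a solution of Problem 2 can contain both outputs. ∎

### 4.3 Computational cost

We finally consider arbitrary algorithms. The Gap Exponential Time Hypothesis (Gap-ETH) [20,21] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that time $2^{\Omega(n)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

We use the following standard consequence of the PCP theorem [22] and the linear-size reductions of [23]. There are constants $\Lambda\in\mathbb N$ and $\beta>0$ such that, given a graph with $n$ vertices and maximum degree at most $\Lambda$, and an integer $k$, it is NP-hard to distinguish
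$$
\operatorname{maxcut}\ge k\qquad\text{from}\qquad\operatorname{maxcut}\le k-\beta n .
$$
Under Gap-ETH, this task requires time $2^{\Omega(n)}$.

**Theorem 5 (Computational optimality).** *Consider Problem 1 with $L=d=1$, an input box and an unsafe half-space.*

*(a) Suppose that $\sigma$ is polynomial-time computable and has unequal one-sided derivatives at a rational point, as ReLU does. Then the problem is NP-hard for $r=1$ and some fixed $\varepsilon>0$.*

*(b) Let $\sigma=\tanh$. Under Gap-ETH, there is $c_0>0$ such that, for every fixed rational $r\ge1$, the problem cannot be solved in time $2^{c_0r^4/\varepsilon^2}$ times a polynomial.*

*Proof.* Given a graph, let $p=\lceil\sqrt{\Lambda n}\rceil$. Use the input box $[-r/p,r/p]^n$, of radius at most $r$, and the network
$$
F(v)=\pm\frac1p\sum_{\text{edges }ij}\varphi\Big(\frac{v_i-v_j}{\Lambda}\Big).
$$
The signed incidence matrix $B$ satisfies $\|B\|^2\le2\Lambda$. The first weight matrix, which stacks $B/(2\Lambda)$ and $-B/(2\Lambda)$, thus has norm at most $1$. So does the second, since it has at most $\Lambda n\le p^2$ entries of size $1/p$.

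In case (a), place the bias $b$ at the kink. With the appropriate sign, in both cases
$$
\pm\varphi(z)=\alpha|z|^q(1+o(1))\qquad(z\to0)
$$
for a constant $\alpha>0$, where $q=1$ in case (a) and $q=2$ in case (b). The convex function $\sum_{ij}|v_i-v_j|^q$ is maximized at a vertex of the box. Consequently, as $n\to\infty$,
$$
\max F=(1+o(1))\,\frac\alpha p\Big(\frac{2r}{\Lambda p}\Big)^q\operatorname{maxcut}.
$$
Since $\operatorname{maxcut}\le\Lambda n/2$, the two cases of the gap problem give maxima separated by an interval of length $\Theta(r^qn^{(1-q)/2})$, for large $n$. The implied constants do not depend on $r$.

Let the unsafe set be $y\ge\theta$, with a rational $\theta$ near the middle of this interval. Let $\varepsilon$ be a sufficiently small constant multiple of its length. Rounding the output bias to a rational number has negligible effect. A solver must answer **Safe** when the maximum cut is small, and cannot do so when it is large.

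For $q=1$ and $r=1$, the tolerance can be taken constant, which proves (a). For $q=2$, we have $n=\Theta(r^4/\varepsilon^2)$, which proves (b). ∎

## 5 Conclusion

For smooth activations, a ResNet proxy yields a complete verification method for neural ODEs whose branching does not grow with the dimension, the width or the number of blocks. Smoothness in the sense of Zygmund is necessary and sufficient for convex certificates of dimension-free size. For one hidden tanh layer and unit radius, describing the whole reachable set takes a polynomial number of convex sets, of degree $\Theta(\varepsilon^{-2})$. Certifying any one convex specification takes only $2^{\Theta(\varepsilon^{-2})}$ sets in the worst case.

These are worst-case results with large constants, and the algorithm has not been tested numerically. The radius is Euclidean, so it grows like $\sqrt n$ for a box of fixed side. Theorems 4 and 5 show that the dependence on this radius cannot be removed. We do not claim that the dependence on $L$, $G$ and $d$ is optimal. In particular, it remains open whether the exponent in Theorem 1 can be made polynomial in $d$, as it is in Theorem 2. Another natural step is to combine the branching rule of Lemma 3 with the convex relaxations of existing verifiers.
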